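# Influence Maximization with ε-Almost Submodular Threshold Functions: Hardness from a Single Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $k$ seed nodes that activate as much of a network as possible in expectation. Li, Chen, Sun and Zhang studied the general threshold model on $n$-node directed graphs where up to $n^\gamma$ threshold functions are $\varepsilon$-almost submodular and the rest are submodular. For fixed $\gamma\in(0,1)$ and small $\varepsilon>0$, they proved that there is no $1/n^{\gamma/c}$-approximation unless P = NP, where $c>3$ depends on $\varepsilon$. We give a short proof of this theorem. We reduce from Vertex Cover using one directed path that checks the edges periodically, and the only probability estimate is a geometric series. The proof rules out ratio $1/n^\alpha$ for every fixed $\alpha<\gamma$, even on acyclic graphs of in-degree at most three. We also show that a randomized algorithm achieves ratio $\Omega(1/n^\gamma)$ when the non-submodular nodes are given and the threshold functions can be evaluated efficiently.

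## 1 Introduction

In influence maximization, formulated by Kempe, Kleinberg and Tardos [1], we choose $k$ initially active nodes so that the resulting cascade has the largest expected size. Mossel and Roch [2] showed that, in the general threshold model, this objective is submodular whenever every local threshold function is. The greedy algorithm then gives a constant approximation ratio.

Li, Chen, Sun and Zhang [3] showed that this guarantee is fragile. Suppose that up to $n^\gamma$ threshold functions may fall below a submodular function by a factor $1-\varepsilon$. Their main theorem rules out ratio $1/n^{\gamma/c}$, with $c=3+3/\log\frac{2}{2-\varepsilon}$, unless P = NP. Their proof builds an approximate two-input AND gate from a binary tree and analyzes it by a nonlinear recurrence. It then composes these gates into multi-input gates, replicates those, and balances a union bound on gate failures against the size of the graph.

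In this paper we show that AND gates are not needed. An almost submodular node can forward a signal with certainty when an edge is covered, and with probability $1-\varepsilon$ when it is not. We place such nodes periodically along a path. If the seeds include a vertex cover, one further seed activates the whole path. If they miss an edge, the signal from each seed dies within $1/\varepsilon$ periods on average. This proves the theorem of [3], and it improves the exponent from $\gamma/c$ to any constant below $\gamma$.

**Related Work.** The problem and the theorem we reprove are due to Li et al. [3]. Their notion of almost submodularity corresponds to that of Horel and Singer [4]. Reducing from a covering problem, and padding the graph to magnify the gap, are standard techniques from [1].

The closest other result we know is by Schoenebeck and Tao [5]. They prove polynomial inapproximability when all nodes share an arbitrary prescribed symmetric "2-quasi-submodular" function. The gadget of [3] is also symmetric, meaning that its threshold function depends only on the number of active in-neighbors. The definitions and the theorem of [3] allow general set functions, and our simplification comes from giving the in-neighbors different roles. We do not reprove the result of [5].

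Two features of our construction have precedents. In their reduction for hierarchical blockmodels with deterministic thresholds, Schoenebeck and Tao [5, Section 3] let a cascade check the edges of a Vertex Cover instance one after another. Lin, Chen and Lui [6] use links whose transmission probability can be raised to $1$ in their NP-hardness proof for a boosting problem.

## 2 Preliminaries

We use the model of [1, 3]. A set function $f$ is *monotone* if $f(A)\le f(A')$ whenever $A\subseteq A'$. It is *submodular* if $f(A\cup\{x\})-f(A)\ge f(A'\cup\{x\})-f(A')$ whenever $A\subseteq A'$ and $x\notin A'$.

**Definition 1** (General Threshold Model). *Each node $v$ of a directed graph has a monotone function $f_v$ from sets of its in-neighbors to $[0,1]$, with $f_v(\emptyset)=0$. It draws a threshold $\theta_v$ independently and uniformly from $(0,1]$. At first only the seeds are active. In each round, a node $v$ becomes permanently active if its set $A$ of active in-neighbors satisfies $f_v(A)\ge\theta_v$.*

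We have discarded the probability-zero event $\theta_v=0$. The *influence spread* $\sigma(S)$ is the expected number of nodes that are eventually active when the seed set is $S$.

**Definition 2** ($\varepsilon$-Almost Submodular). *A function $f$ is $\varepsilon$-almost submodular if $(1-\varepsilon)f^{sub}\le f\le f^{sub}$ pointwise for some submodular function $f^{sub}$.*

**Definition 3** ($(\gamma,\varepsilon)$-Almost Submodular Graph). *An $n$-node graph is $(\gamma,\varepsilon)$-almost submodular if all its threshold functions are submodular, apart from at most $n^\gamma$ that are $\varepsilon$-almost submodular.*

**Definition 4** ($\varepsilon$-ASIM). *Given such a graph and a budget $k\ge1$, maximize $\sigma(S)$ subject to $|S|\le k$. A $\rho$-approximation returns a feasible set whose spread is at least $\rho$ times the optimum.*

Since $\sigma$ is monotone, requiring exactly $k$ seeds gives an equivalent problem.

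## 3 Inapproximability of ε-ASIM

This section proves the hardness result. The only outside fact it uses is that Vertex Cover is NP-complete [7].

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $0<\alpha<\gamma<1$. Unless P = NP, no polynomial-time algorithm is a $1/n^\alpha$-approximation for influence maximization on all $(\gamma,\varepsilon)$-almost submodular graphs. This holds even for acyclic graphs of in-degree at most three.*

Taking $\alpha=\gamma/c$ gives Theorem 1 of [3]. Decreasing $\varepsilon$ only shrinks the class of graphs, so we may assume that $\varepsilon$ is rational. We first describe a one-node gadget, then analyze a path of these gadgets, and finally choose the length of the path.

**The gadget.** Consider a node with in-neighbors $p,u,v$ and threshold function

$$
g(A)=\begin{cases}0 & \text{if } p\notin A,\\ 1-\varepsilon & \text{if } A=\{p\},\\ 1 & \text{otherwise.}\end{cases}
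$$

This function is monotone and $g(\emptyset)=0$. It is $\varepsilon$-almost submodular, because the indicator $\mathbf 1[p\in A]$ is submodular and

$$(1-\varepsilon)\,\mathbf 1[p\in A]\le g(A)\le \mathbf 1[p\in A].$$

**The path.** Take a Vertex Cover instance: a graph $H$ with vertex set $U$ and edges $e_1,\dots,e_m$, and an integer $r\le|U|$. The question is whether some set of at most $r$ vertices meets every edge.

For integers $B\ge m$ and $R\ge1$, our network consists of the nodes of $U$, which have no in-neighbors, and a directed path

$$p_0\to p_1\to\cdots\to p_{RB}.$$

The threshold function of $p_i$, for $1\le i\le RB$, is defined as follows.

- If $i\equiv j\pmod B$ for some $j\in\{1,\dots,m\}$, then $p_i$ is a *test for $e_j$*. It has the endpoints $u,v$ of $e_j$ as additional in-neighbors, and it uses $g$ with $p=p_{i-1}$.
- Otherwise $p_i$ copies its predecessor, using the submodular function $\mathbf 1[p_{i-1}\in A]$.

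The network is acyclic and has in-degree at most three. Only its $mR$ tests are non-submodular. We set the budget to $k=r+1$, and call a seed set $S$ *good* if $S\cap U$ is a vertex cover of $H$ of size at most $r$.

**Lemma 2.** *If $|S|\le k$ and $S$ is not good, then $\sigma(S)\le kB/\varepsilon$.*

*Proof.* A path node that is not a seed can become active only after its predecessor does. So if $S\subseteq U$, nothing spreads and $\sigma(S)\le k$.

Otherwise $|S\cap U|\le r$, so $S$ misses some edge $e$ of $H$. The endpoints of $e$ never become active. Call a test for $e$ *closed* if its threshold exceeds $1-\varepsilon$. The tests for $e$ are closed independently with probability $\varepsilon$, and a closed test is active only if it is a seed.

The *run* of a seed $p_i$ is the segment that starts at $p_i$ and stops just before the next closed test, or at the end of the path if there is none. Every active path node belongs to the run of the nearest seed at or before it.

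Let $t\ge0$ be an integer. If the run of $p_i$ has more than $tB$ nodes, then it contains $p_{i+1},\dots,p_{i+tB}$, and none of the $t$ tests for $e$ among these nodes is closed. This has probability at most $(1-\varepsilon)^t$. The expected size of the run is therefore at most

$$B\sum_{t\ge0}(1-\varepsilon)^t=B/\varepsilon .$$

Each seed in $U$ accounts for one more active node, namely itself. Summing over the seeds gives $\sigma(S)\le kB/\varepsilon$. $\square$

*Proof of Theorem 1.* Fix positive integers $a<b$ with

$$\alpha(b+1)+2<a\le\gamma b-1 .$$

They exist for large $b$ because $\alpha<\gamma$. Given $(H,r)$, build the network with

$$h=\max\{|U|+1,\ m,\ \lceil1/\varepsilon\rceil\},\qquad R=h^a,\qquad B=h^{b-a}\ge m .$$

It has $n=h^b+|U|+1\le h^{b+1}$ nodes and each threshold function is a table of at most eight values, so the construction takes polynomial time. It is $(\gamma,\varepsilon)$-almost submodular because $mR\le h^{a+1}\le h^{\gamma b}\le n^\gamma$.

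Let $S$ be the output of a $1/n^\alpha$-approximation algorithm on this network. If $H$ has a vertex cover $C$ of size at most $r$, then the seeds $C\cup\{p_0\}$ activate the whole path with certainty. Hence

$$\sigma(S)\ \ge\ \frac{RB}{n^\alpha}\ \ge\ h^{a-\alpha(b+1)}B\ >\ h^2B\ \ge\ \frac{kB}{\varepsilon},$$

and $S$ is good by Lemma 2. If $H$ has no such cover, then no seed set is good. Checking whether $S$ is good thus decides Vertex Cover in polynomial time. $\square$

## 4 Approximation Algorithm

We now give an algorithm whose exponent matches that of Theorem 1. This section is not needed for the hardness proof. We assume that threshold functions can be evaluated in polynomial time, and we use two known facts about networks in which all of them are submodular.

- The influence spread is monotone and submodular [2].
- For any fixed $\eta>0$, the greedy algorithm with spreads estimated by simulation runs in polynomial time and returns a $(1-1/e-\eta)$-approximation with probability at least $2/3$ [1, 2].

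As in Theorem 3 of [3], we use the observation that the threshold function of a seeded node is irrelevant.

**Theorem 3.** *Suppose we are given a set $X$ of $\ell$ nodes outside which all threshold functions are submodular. Then a randomized polynomial-time algorithm returns a $\frac1{2(\ell+1)}$-approximation with probability at least $2/3$.*

*Proof.* Replace $f_x$ by the zero function for every $x\in X$. Let $\sigma'$ be the new spread and $\mathrm{OPT}'$ its optimum under budget $k$. Then $\sigma'$ is submodular, $\sigma'\le\sigma$, and the two spreads agree on seed sets that contain $X$. If $S^*$ is optimal for $\sigma$, then

$$\sigma(S^*)\le\sigma(S^*\cup X)=\sigma'(S^*\cup X)\le\sigma'(S^*)+\sum_{x\in X}\sigma'(\{x\})\le(\ell+1)\,\mathrm{OPT}'.$$

With probability at least $2/3$, the greedy algorithm for $\sigma'$ returns a set $S$ with $\sigma(S)\ge\sigma'(S)\ge\mathrm{OPT}'/2$. $\square$

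For $\ell\le n^\gamma$ this ratio is $\Omega(1/n^\gamma)$. The reduction of Section 3 can supply $X$, and it verifies the vertex cover it finds. A randomized $1/n^\alpha$-approximation with fixed $\alpha<\gamma$ would therefore imply NP = RP. So when $X$ is given, $\gamma$ is the optimal exponent for randomized algorithms unless NP = RP.

## 5 Conclusion and Future Work

We have derived the inapproximability theorem of Li et al. from a single path that repeatedly tests a vertex cover. The argument gives every exponent below $\gamma$, independently of the fixed value of $\varepsilon$. Our gadget relies on directed edges and on distinguishing one in-neighbor from the others. It would be interesting to know whether an equally short argument reaches the same exponent on undirected graphs with symmetric threshold functions.
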